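# Nonlinear rescaling when only the rescaled problem is convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear rescaling (NR) method works with the constraints $\psi(\mu g_i)\ge0$ in place of $g_i\ge0$. We ask whether it converges globally, with $\mu$ fixed, when the $g_i$ are not concave but $\psi(\mu_0g_i)$ is concave for some $\mu_0<\mu$. We assume a convex objective, a nonempty bounded optimal set, Slater's condition, and exact minimizations of which the first is solvable. The scaling function is smooth and such that concavity persists as the parameter grows. We characterize the scaling functions for which a large enough ratio $\mu/\mu_0$ guarantees convergence on all such problems. They must be barriers, and unbounded above. For the logarithmic modified barrier method the guarantee holds exactly when $\mu>2\mu_0$. The multipliers then converge to a dual solution, and the primal averages have errors $O(1/s)$ in value and feasibility. For the exponential and hyperbolic methods no ratio suffices in general, but $\mu>2\mu_0$ does if the objective is strongly convex. The standard penalty-modified barrier methods can cycle at every ratio, even with one variable and a strongly convex quadratic objective.

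*Keywords:* Nonlinear rescaling; Modified barrier functions; Generalized concavity; Log-concave constraints; Proximal methods

## 1. Introduction

The nonlinear rescaling principle passes from constraints $g_i(x)\ge0$ to the equivalent constraints $\psi(\mu g_i(x))\ge0$, where $\psi$ is increasing and concave. The NR algorithm minimizes the Lagrangian of the new problem and then updates the multipliers by an explicit formula. For concave $g_i$, Polyak and Teboulle [17] showed that this is an entropy-like proximal method on the dual. They proved dual and ergodic primal convergence for every fixed $\mu>0$ when $\psi'$ is logarithmically convex.

The algorithm, however, only minimizes the *rescaled* Lagrangian, which can be convex even though no $g_i$ is concave. For instance, a chance constraint $P(x)/\alpha-1\ge0$ with log-concave $P$ is usually not concave, but $\psi(t)=\log(1+t)$ makes it concave for all $\mu\ge1$. This suggests the question studied here: *is convexity of the rescaled problem enough for the NR algorithm to converge?* Suppose that rescaling produces concave constraints at the value $\mu_0$. The algorithm runs with $\mu>\mu_0$ and makes no use of $\mu_0$. Under the standing assumptions of Section 2, the answer depends on $\psi$ and on the ratio $\kappa=\mu/\mu_0$.

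Our first contribution is a characterization (Theorem 5.4). Some ratio guarantees convergence on all such problems if and only if the domain of $\psi$ is bounded below and, for some $\kappa>1$,
$$\psi'(\kappa t)\ge\exp\big(\kappa\,\psi''(0)\,\psi(t)\big)\quad\text{whenever }\kappa t\in\operatorname{dom}\psi .$$
All large ratios then do. In particular, no scaling function in our class that is finite on the whole line has this property.

Our second contribution is the exact threshold when $-\psi'/\psi''$ is concave (Theorem 5.5). It equals 2 if $\psi$ is unbounded above, and no ratio suffices otherwise. For strongly convex objectives it equals 2 in both cases.

These results separate the six scaling functions of [17]. Only the logarithmic one works for all convex objectives. Moreover, for strongly convex objectives the logarithmic and exponential functions each work at every $\kappa>2$, whereas the function glued from them in [17, Section 6] can cycle at every $\kappa$.

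Section 2 states the assumptions. Section 3 identifies the NR step as a proximal-like step followed by an extrapolation, and derives the inequalities that control the extrapolation. Section 4 proves convergence. Section 5 gives the counterexamples and the two main theorems, and Section 6 treats particular methods.

We close this section with the related work. The global convergence results that we know for nonquadratic multiplier methods with fixed parameters assume concave $g_i$. They include those for the exponential method [22], the modified barrier method [11], general $\varphi$-divergences [10,17,21], multiplier-dependent parameters [1,4] and Bregman kernels [12]. For nonconvex problems, Polyak [16] proved convergence of the modified barrier method under second order sufficiency and nondegeneracy, with a large parameter that depends on the data and the starting multipliers. Convexification by a scalar transformation is classical; see, e.g., [2,13].

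A factor 2 is also familiar from the *quadratic* theory. It appears in Bertsekas's local analysis of the method of multipliers [5, Ch. 2] and in proximal methods for cohypomonotone operators [7,9,15], where a nonmonotone step is read as a relaxed monotone step. Section 3 borrows this reading. The Hilbert space estimates of those works have no direct counterpart for $\varphi$-divergences, and Section 5 shows that their conclusion can fail for them.

## 2. The nonlinear rescaling method with nonconcave constraints

Let $\Psi$ be the class of $C^2$ functions $\psi:(a,\infty)\to\mathbb R$, $-\infty\le a<0$, with $\psi''$ locally Lipschitz, such that

- (A1) $\psi(0)=0$ and $\psi'(0)=1$;
- (A2) $\psi'>0$ and $\psi''<0$;
- (A3) $\psi'(t)\to\infty$ as $t\downarrow a$, and $\psi'(t)\to0$ as $t\to\infty$;
- (A4) $R(t):=-t\psi''(t)/\psi'(t)$ is nondecreasing.

We set $\psi=-\infty$ on $(-\infty,a]$ and call $\psi$ a *barrier* if $a>-\infty$. We write
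$$\gamma=-\psi''(0),\qquad \ell=-\log\psi',\qquad r=1/\psi'-1,\qquad \psi_\mu(t)=\mu^{-1}\psi(\mu t).$$
By concavity, $\psi_\mu(t)\le t$ and $\psi_\mu(t)$ is nonincreasing in $\mu$.

To explain (A4), take $\kappa>1$ and put
$$\rho_\kappa(t)=\psi'(t)/\psi'(\kappa t),\qquad t\in I:=(a/\kappa,\infty).$$
Then $(\log\rho_\kappa)'(t)=(R(\kappa t)-R(t))/t\ge0$ for $t\ne0$. So $\rho_\kappa$ is nondecreasing, with $\rho_\kappa(0)=1$ and $\rho_\kappa'(0)=(\kappa-1)\gamma>0$. The increasing function $\chi=\psi_\kappa\circ\psi^{-1}$ satisfies $\chi'(\psi(t))=1/\rho_\kappa(t)$ and is therefore concave. Thus (A4) ensures that a concave rescaled constraint stays concave when the parameter increases. All the scaling functions of [17] belong to $\Psi$ (see Section 6).

Consider the problem
$$(P)\qquad f^*=\min\{f(x): g_i(x)\ge0,\ i=1,\dots,m\},$$
where $f:\mathbb R^n\to\mathbb R$ is convex and the $g_i:\mathbb R^n\to\mathbb R$ are continuous. We assume:

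- (P1) the optimal set is nonempty and bounded;
- (P2) there is $\hat x$ with $g_i(\hat x)>0$ for all $i$;
- (P3) for some $\mu_0>0$, each $\psi(\mu_0g_i):\mathbb R^n\to[-\infty,\infty)$ is concave.

Given $\mu=\kappa\mu_0$ with $\kappa>1$, and $u^0>0$, the NR algorithm computes for $s\ge1$
$$x^{s}\in\operatorname{argmin}F(\cdot,u^{s-1}),\qquad F(x,u)=f(x)-\sum_iu_i\psi_\mu(g_i(x)),\tag{2.1}$$
$$u_i^{s}=u_i^{s-1}\psi'(\mu g_i(x^{s})).\tag{2.2}$$
The averages are $\bar x^s=s^{-1}\sum_{k=1}^sx^k$.

Replacing $g_i$ by $\mu_0g_i$ and $u$ by $u/\mu_0$, we assume from now on that $\mu_0=1$ and $\mu=\kappa$. Put $G_i=\psi(g_i)$ and
$$X=\{x:g_i(x)>a\ \ \forall i\},\qquad D=\{x:g_i(x)\in I\ \ \forall i\}.$$
These sets are open and convex, and $\operatorname{cl}D\subset X$. On $D$ the function $F(\cdot,u)=f-\sum_iu_i\chi(G_i)$ is convex, and outside $D$ it is $+\infty$.

The rescaled problem has the Lagrangian and dual function
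$$L(x,w)=f(x)-\langle w,G(x)\rangle,\qquad h(w)=\inf_{x\in X}L(x,w),\qquad w\ge0 .$$
The function $h$ is concave and upper semicontinuous. By (P2) it attains its maximum, which equals $f^*$ [19, Theorem 28.2]. We call its maximizers the *dual solutions*. For differentiable data they are the Karush–Kuhn–Tucker multipliers of $(P)$, by (A1).

**Definition 2.1.** The function $\psi$ is *admissible at ratio $\kappa$* if the following holds for every problem satisfying (P1)–(P3) and every $u^0>0$ for which the first minimization is solvable. All later minimizations are solvable and, whichever minimizers are chosen, $\{u^s\}$ converges to a dual solution, while $\{\bar x^s\}$ is bounded and has only optimal limit points.

**Lemma 2.2.**

(a) *If $\psi$ is a barrier, then $f(x)\to\infty$ as $|x|\to\infty$ in $D$.*

(b) *If $u>0$ and $F(x,u)\to\infty$ as $|x|\to\infty$ in $D$, then $F(\cdot,u)$ attains its minimum.*

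**Proof.** (a) Otherwise there are $x_k\in D$ with $f(x_k)$ bounded above, $|x_k|\to\infty$ and $x_k/|x_k|\to d$. Let $x^*$ be optimal and $\lambda>0$. The points $y_k=x^*+\lambda(x_k-x^*)/|x_k|$ tend to $x^*+\lambda d$. Since $G_i\ge\psi(a/\kappa)>-\infty$ on $D$, concavity and convexity give $g_i(y_k)\ge G_i(y_k)\ge-o(1)$ and $f(y_k)\le f^*+o(1)$. Hence $x^*+\lambda d$ is optimal for all $\lambda>0$, contrary to (P1).

(b) This is clear if $a=-\infty$. Otherwise extend $\chi$ by its limit at $z_0=\psi(a/\kappa)$. The corresponding extension of $F(\cdot,u)$ attains a finite minimum at some $y\in\operatorname{cl}D$. Suppose that $G_i(y)=z_0$ for some $i$. Since $\chi'(z)\to\infty$ as $z\downarrow z_0$, the derivative of the extension at $y$ in the direction $\hat x-y$ is $-\infty$. This is impossible, so $y\in D$. $\square$

In particular, for a barrier the first minimization is solvable for every $u^0>0$ if the $g_i$ are bounded above.

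## 3. Nonlinear rescaling and extrapolated proximal-like maps

Along with the NR sequence, define
$$t_i^s=g_i(x^s),\qquad v_i^s=\frac{u_i^{s-1}}{\rho_\kappa(t_i^s)}=\frac{u_i^s}{\psi'(t_i^s)}.\tag{3.1}$$
Each $v_i^s$ lies between $u_i^{s-1}$ and $u_i^s$. Let $\varphi(\tau)=\sup_z\{\chi(z)-\tau z\}$, and let $d_\varphi(w,u)=\sum_iu_i\varphi(w_i/u_i)$ be the associated $\varphi$-divergence [20].

**Proposition 3.1.** *Let $u>0$, $y\in D$ and $v_i=u_i/\rho_\kappa(g_i(y))$. Then $y$ minimizes $F(\cdot,u)$ if and only if it minimizes $L(\cdot,v)$ on $X$. In that case $v$ maximizes $h-d_\varphi(\cdot,u)$. If $y$ is the only minimizer of $L(\cdot,v)$, it is the only minimizer of $F(\cdot,u)$.*

**Proof.** We have $v_i=u_i\chi'(G_i(y))$. By concavity of $\chi$,
$$F(x,u)-F(y,u)\ge L(x,v)-L(y,v),\qquad x\in D.$$
This gives the "if" part and the last assertion.

Conversely, let $y$ minimize $F(\cdot,u)$ and let $x\in X$. For small $\lambda>0$,
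$$F(y,u)\le F(y+\lambda(x-y),u)\le f(y)+\lambda\big(f(x)-f(y)\big)-\sum_iu_i\chi\big(G_i(y)+\lambda(G_i(x)-G_i(y))\big).$$
Differentiation at $\lambda=0$ gives $L(x,v)\ge L(y,v)$.

Finally, $h(w)-d_\varphi(w,u)\le L(y,w)-d_\varphi(w,u)\le F(y,u)$ for all $w\ge0$, with equality throughout at $w=v$. $\square$

Thus $v^s$ is a proximal-like point of $u^{s-1}$, as in [17, Section 3]. But the algorithm moves past $v^s$, to $u^s$. For $\psi(t)=\log(1+t)$, formula (3.1) gives
$$u^s=v^s+\frac{v^s-u^{s-1}}{\kappa-1}.\tag{3.2}$$
The same relation holds between the square roots of the multipliers for $\psi(t)=t/(1+t)$, and between their logarithms for $\psi(t)=1-e^{-t}$.

Proposition 3.1 and (3.1) also yield
$$f(x)-f(x^s)\ge\sum_iu_i^sK(t_i^s,g_i(x))\quad(x\in X),\qquad K(t,\tau):=\frac{\psi(\tau)-\psi(t)}{\psi'(t)}.\tag{3.3}$$
For concave constraints one could replace $K(t,\tau)$ by $\tau-t$. The convergence proof rests on finding another lower bound in which $t$ and $\tau$ are separated.

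**Definition 3.2.** Two continuous functions $p,q:\operatorname{cl}I\to\mathbb R$ form a *separating pair* at ratio $\kappa$ if

- (S1) $K(t,\tau)\ge p(\tau)-q(t)$ for $t,\tau\in I$;
- (S2) $p(t)$ and $q(t)$ have the sign of $t$, and both equal $t+O(t^2)$ as $t\to0$;
- (S3) $\omega(t):=p(t)/\psi'(\kappa t)-q(t)\ge c\min(|t|,1)\,|q(t)|$ on $I$, for some $c>0$;
- (S4) $\psi_\kappa-\theta p$ is bounded above on $[0,\infty)$, for some $\theta\in(0,1)$.

**Lemma 3.3.** *If $T:=-\psi'/\psi''$ is concave, then a separating pair exists at every ratio $\kappa>2$.*

**Proof.** We first show that $K$ is jointly concave. This fact belongs to the theory of concave quasi-arithmetic means [3,8,14]; we verify it under our smoothness assumptions.

The restriction of $K$ to a segment with direction $(\alpha,\beta)$ has a Lipschitz derivative. If $\alpha=0$, it is clearly concave. If $\alpha\neq0$, then $T'(t)$ exists at almost every point of the segment, and there the second derivative equals
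$$-\frac{\psi'(\tau)}{\psi'(t)T(\tau)}\Big(\beta-\alpha\frac{T(\tau)}{T(t)}\Big)^2+\frac{\alpha^2B}{\psi'(t)T(t)^2},$$
where
$$B=\psi'(\tau)T(\tau)-\psi'(t)T(t)+(1-T'(t))(\psi(\tau)-\psi(t)).$$
Since $(\psi'T)'=\psi'\,(T'-1)$, we have $B=\int_t^\tau\psi'(b)\,(T'(b)-T'(t))\,db\le0$. So $K$ is concave.

It follows that $K(t,\tau)\ge\frac12K(0,2\tau)+\frac12K(2t,0)$. This is (S1) for
$$p(t)=\psi_2(t),\qquad q(t)=\psi_2(t)/\psi'(2t).$$
These functions are continuous on $(a/2,\infty)\supset\operatorname{cl}I$ and satisfy (S2). Next,
$$\omega(t)=q(t)\big(\rho_{\kappa/2}(2t)-1\big).$$
Because $\kappa/2>1$, the last factor is nondecreasing and has a simple zero at $0$. This gives (S3). Finally, $\psi_\kappa'(t)/p'(t)\le1/\rho_{\kappa/2}(2)<1$ for $t\ge1$, which gives (S4). $\square$

**Lemma 3.4.** *If $\psi\in\Psi$ is a barrier, then a separating pair exists at all sufficiently large ratios.*

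**Proof.** Choose $\delta\in(0,|a|)$ with $|r|\le\frac12$ on $[-\delta,\delta]$ and $\psi(-\delta)\ge-1$. With $H(z)=\min(z^2,|z|)$ and a constant $C>0$, put
$$p=\psi-\tfrac12H(\psi),\qquad q=\big(\psi+CH(\psi)\big)/\psi'.$$
For $t,\tau\ge-\delta$ and $z=\psi(\tau)$,
$$K(t,\tau)-p(\tau)+q(t)=\big[r(t)z+\tfrac12H(z)\big]+C\,H(\psi(t))/\psi'(t).$$
If $|t|\le\delta$, the bracket is at least $-r(t)^2/2$. Here $r(t)=O(t)$, while $H(\psi(t))$ is at least a positive multiple of $t^2$. If $t>\delta$, the bracket is at least $-1/\psi'(t)$, while $H(\psi(t))\ge H(\psi(\delta))$. So we can fix $C$, independently of $\kappa$, to make the expression nonnegative.

For large $\kappa$ we have $a/\kappa\ge-\delta$ and $C|\psi|\le\frac12$ on $[a/\kappa,0]$. Then (S1) and (S2) hold.

For (S3), write $\omega=(p/\psi')(\rho_\kappa-Q)$, where
$$Q=\frac{\psi+CH(\psi)}{\psi-\frac12H(\psi)},\qquad |Q(t)-1|\le C_1\min(|t|,1),$$
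with $C_1$ independent of $\kappa$. Since $|q|\le(1+C_1)|p|/\psi'$ and $\rho_\kappa-1$ has the sign of $t$, it suffices to show that
$$N_\kappa:=\inf_{t\in I\setminus\{0\}}\frac{|\rho_\kappa(t)-1|}{\min(|t|,1)}\to\infty\qquad(\kappa\to\infty).$$
By monotonicity of $\rho_\kappa$, only $t\le1$ need be considered. For such $t$,
$$\frac{\rho_\kappa(t)-1}{t}=\psi'(t)\Big(\frac{r(\kappa t)}t-\frac{r(t)}t\Big),$$
where $\psi'(t)\ge\psi'(1)$ and $r(t)/t$ is bounded on $[-\delta,1]$. Given $b_0>0$, the infimum $c_0$ of $r(b)/b$ over $a<b\le b_0$, $b\neq0$, is positive because $a$ is finite. Hence $r(\kappa t)/t\ge\min(\kappa c_0,r(b_0))$. As $r(b_0)\to\infty$ when $b_0\to\infty$, we get $N_\kappa\to\infty$.

Finally, for large $\kappa$ we have $\psi_\kappa'\le\psi'/4$ on $[1,\infty)$. Since $p\ge\psi/2$ on $[0,\infty)$, (S4) holds with $\theta=\frac12$. $\square$

## 4. Convergence analysis

In this section (P1)–(P3) hold, $(p,q)$ is a separating pair at ratio $\kappa$, and we are in one of two cases:

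- **Case I:** $\psi$ is a barrier and the first minimization is solvable.
- **Case II:** $f$ is strongly convex.

We proceed in three steps:

1. A monotone sequence of lower bounds for $f^*$.
2. Boundedness and square-summable complementarity.
3. An entropy estimate that gives convergence to a solution.

Define
$$W_s=f(x^s)-\sum_iu_i^sq(t_i^s),\qquad \varepsilon_s=\sum_iu_i^s(t_i^s)^2 .$$
By (3.3) and (S1),
$$f(x)-\sum_iu_i^s\,p(g_i(x))\ge W_s\qquad\text{for all }x\in D.\tag{4.1}$$

**Proposition 4.1.** *All minimizations are solvable, $\{u^s\}$ is bounded, $W_s\le f^*$, and*
$$W_{s+1}-W_s\ge\sum_iu_i^{s+1}\omega(t_i^{s+1})\ge0.\tag{4.2}$$

**Proof.** In Case II, $F(\cdot,u)\ge L(\cdot,u)$ on $D$ and $L(\cdot,u)$ is strongly convex, so Lemma 2.2(b) applies.

In Case I, suppose that $x^s$ exists. By (S4) and the boundedness of $p$ on $[a/\kappa,0]$, we have $\psi_\kappa\le\theta p+C$ on $I$. Then (4.1) gives
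$$F(x,u^s)\ge(1-\theta)f(x)+\theta W_s-C\|u^s\|_1,$$
and $x^{s+1}$ exists by Lemma 2.2.

Taking $x=x^{s+1}$ in (4.1) and using (2.2) gives (4.2). Taking $x$ optimal gives $W_s\le f^*$. Taking $x=\hat x$ gives $\sum_iu_i^sp(g_i(\hat x))\le f(\hat x)-W_1$, which bounds $u^s$. $\square$

Let $W_\infty=\lim W_s$.

**Proposition 4.2.** *The sequence $\{x^s\}$ is bounded and $\sum_s\varepsilon_s<\infty$. Moreover,*
$$u^s-u^{s-1}\to0,\qquad v^s-u^s\to0,\qquad u_i^sg_i(x^s)\to0,\qquad f(x^s)\to W_\infty,$$
*and every limit point $\bar u$ of $\{u^s\}$ satisfies $h(\bar u)\ge W_\infty$.*

**Proof.** By (S2) and (S3), $q\le C(1+\omega)$ on $I$. Hence, for $s\ge2$,
$$f(x^s)\le f^*+C\big(\|u^s\|_1+W_s-W_{s-1}\big).$$
In Case I, Lemma 2.2(a) now bounds $x^s$. In Case II, $v^s$ is bounded and $L(x^s,v^s)=h(v^s)\le f^*$. Since each $G_i$ has an affine majorant, strong convexity bounds $x^s$.

Thus the $t_i^s$ lie in a bounded subset of $I$. On such a set $\omega(t)\ge c't^2$, so (4.2) gives $\sum\varepsilon_s<\infty$. By the Cauchy–Schwarz inequality, $\sum_iu_i^s|t_i^s|\to0$. On the same set, $r(\kappa t)$, $r(t)$, $q(t)$ and $\psi(t)/\psi'(t)$ are all $O(|t|)$. The stated limits follow from the definition of $W_s$ and the identities
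$$u_i^{s-1}-u_i^s=u_i^sr(\kappa t_i^s),\qquad v_i^s-u_i^s=u_i^sr(t_i^s).$$
Also $h(v^s)=f(x^s)-\sum_iu_i^s\psi(t_i^s)/\psi'(t_i^s)\to W_\infty$. Upper semicontinuity of $h$ gives the last claim. $\square$

As in [10,21], we measure progress by the relative entropy
$$E_w(u)=\sum_i\big(w_i\log(w_i/u_i)-w_i+u_i\big)\ge0,\qquad w\ge0,\ u>0.$$
Recall that $E_w(u^k)\to0$ if and only if $u^k\to w$. Put $\Delta(t)=\ell(\kappa t)-\kappa\gamma\psi(t)$.

**Lemma 4.3.** *There is $C$ such that, for all $w\ge0$ and $s\ge1$,*
$$E_w(u^s)-E_w(u^{s-1})\le\kappa\gamma\big(W_s-L(x^s,w)\big)+\sum_iw_i\Delta(t_i^s)+C\varepsilon_s.\tag{4.3}$$

**Proof.** The left side equals $\sum_i\big(w_i\ell(\kappa t_i^s)-u_i^sr(\kappa t_i^s)\big)$. On bounded subsets of $I$ we have $r(\kappa t)=\kappa\gamma q(t)+O(t^2)$. It remains to substitute
$$\sum_iu_i^sq(t_i^s)=f(x^s)-W_s,\qquad \ell(\kappa t_i^s)=\kappa\gamma G_i(x^s)+\Delta(t_i^s).\qquad\square$$

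The inequality $\Delta\le0$ is the condition announced in the introduction:
$$(J_\kappa)\qquad \psi'(\kappa t)\ge e^{-\kappa\gamma\psi(t)}\quad\text{for all }t\in I.$$
It can be written as $\ell(b)\le\gamma\,\psi_{1/\kappa}(b)$ for $b>a$. Hence it persists when $\kappa$ increases. Its limit as $\kappa\to\infty$ is $\ell(b)\le\gamma b$, the inequality used for concave constraints in [10] and [17, (4.7)].

**Theorem 4.4.** *In Case I, suppose that $(J_\kappa)$ holds. Then $\{u^s\}$ converges to a dual solution, $\{x^s\}$ is bounded, $f(x^s)\to f^*$, and*
$$|f(\bar x^s)-f^*|=O(1/s),\qquad \max(0,-g_i(\bar x^s))=O(1/s),\quad i=1,\dots,m.$$
*In particular, every limit point of $\{\bar x^s\}$ is optimal.*

**Proof.** Summing (4.3) gives, for all $w\ge0$,
$$\kappa\gamma\sum_{k=1}^s\big(L(x^k,w)-W_k\big)\le E_w(u^0)+C'.\tag{4.4}$$
If $w$ is a dual solution, then $L(x^k,w)\ge f^*$. So $\sum_k(f^*-W_k)<\infty$ and $W_\infty=f^*$.

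By Proposition 4.2, $f(x^s)\to f^*$ and any limit point $\bar u$ of $\{u^s\}$ is a dual solution. Then (4.3) gives $E_{\bar u}(u^s)\le E_{\bar u}(u^{s-1})+C\varepsilon_s$. Hence $E_{\bar u}(u^s)$ converges. A subsequence tends to $0$, so $u^s\to\bar u$.

Since $W_k\le f^*$ and $L(\cdot,w)$ is convex, (4.4) gives $L(\bar x^s,w)\le f^*+O(1/s)$ for each fixed $w$. With $w=0$ we get $f(\bar x^s)\le f^*+O(1/s)$. With $w$ equal to $\bar u$ plus the $i$th unit vector, and using $L(\bar x^s,\bar u)\ge f^*$, we get
$$g_i(\bar x^s)\ge G_i(\bar x^s)\ge-O(1/s).$$
Finally, $f(\bar x^s)\ge f^*+\langle\bar u,G(\bar x^s)\rangle\ge f^*-O(1/s)$. $\square$

**Theorem 4.5.** *In Case II, $\{u^s\}$ converges to a dual solution and $\{x^s\}$ converges to the solution of $(P)$. Condition $(J_\kappa)$ is not needed.*

**Proof.** Let $\bar u$ be a limit point of $\{u^s\}$. Then $L(x^s,\bar u)\ge h(\bar u)\ge W_s$. Also $\Delta(t)\le C t^2$ on bounded subsets of $I$. Hence (4.3) gives
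$$E_{\bar u}(u^s)\le E_{\bar u}(u^{s-1})+C'\varepsilon_s\qquad\text{whenever }u^s\ge\bar u/2.$$
Since $u^s-u^{s-1}\to0$, there is $\eta_0>0$ such that, for large $s$, $E_{\bar u}(u^{s-1})\le\eta_0$ implies $u^s\ge\bar u/2$. Given $\eta\in(0,\eta_0]$, choose a large $N$ with $E_{\bar u}(u^N)+C'\sum_{s>N}\varepsilon_s\le\eta$. By induction, $E_{\bar u}(u^s)\le\eta$ for all $s\ge N$. Thus $u^s\to\bar u$, and so $v^s\to\bar u$.

By Proposition 3.1, every limit point of $\{x^s\}$ minimizes $L(\cdot,\bar u)$ on $X$. This minimizer $\bar x$ is unique, so $x^s\to\bar x$. If $g_i(\bar x)<0$, then (2.2) makes $u_i^s$ grow geometrically, which is impossible. So $\bar x$ is feasible, and $\bar u_ig_i(\bar x)=0$ by Proposition 4.2. Therefore $f(\bar x)=h(\bar u)$, and both points are optimal. $\square$

## 5. Two obstructions and the admissible scaling functions

In both constructions below we prescribe the iterates and then fit a convex objective to them, in the spirit of [6]. The constraints are
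$$g_i(x)=\psi^{-1}(\min(x_i,M)),\qquad 0<M<\sup\psi,\tag{5.1}$$
with the convention $\psi^{-1}(z)=a$ for $z\le\inf\psi$. They are continuous, they satisfy (P2) and (P3), and their feasible set is the nonnegative orthant.

We use the following consequence of Proposition 3.1. Suppose that $u^s,v^s$ are obtained from numbers $t_i^s\in I$ by
$$u_i^s=u_i^{s-1}\psi'(\kappa t_i^s),\qquad v_i^s=u_i^s/\psi'(t_i^s),\tag{5.2}$$
and that $x_i^s:=\psi(t_i^s)<M$. If each $x^s$ is the unique minimizer of $f-\langle v^s,\cdot\rangle$, then $(x^s,u^s)$ is the only NR sequence starting from $u^0$. Indeed, $G_i(x)\le x_i$, with equality at $x^s$.

**Proposition 5.1.** *Let $\psi\in\Psi$. Suppose that either*

(a) *$1<\kappa<2$, or*

(b) *$\kappa>1$, $a=-\infty$, and $R$ is bounded above.*

*Then there is a problem satisfying (P1)–(P3), with $n=m=1$ and a strongly convex quadratic objective, on which the NR algorithm has a cycle of length two.*

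**Proof.** For $\tau>0$, let $t\in(a/\kappa,0)$ be the solution of $\ell(\kappa t)=-\ell(\kappa\tau)$. We claim that $\tau$ can be chosen so that
$$-\ell(t)>\ell(\kappa\tau)-\ell(\tau).\tag{5.3}$$
In case (a), let $\tau\to0$. Then $t=-\tau+o(\tau)$, and the two sides are $\gamma\tau+o(\tau)$ and $(\kappa-1)\gamma\tau+o(\tau)$. In case (b), let $\tau\to\infty$. Then $t\to-\infty$, so the left side tends to $\infty$. The right side equals $\int_\tau^{\kappa\tau}R(b)\,db/b\le(\sup R)\log\kappa$. The claim follows.

Let $t^s$ alternate between $t$ and $\tau$, starting with $t$, and let $u^0=1$. Then (5.2) gives $u^1=\psi'(\kappa t)>1$ and $u^2=1$. Inequality (5.3) says exactly that $v^1<v^2$. Since $x^1=\psi(t)<x^2=\psi(\tau)$, the quadratic $f$ with $f'(x^1)=v^1$ and $f'(x^2)=v^2$ is strongly convex. Take the constraint (5.1) with $M>x^2$. $\square$

**Remark 5.2.** The cycle can be made attracting. Near $x^1$ and $x^2$, the map $\log u^{s-1}\mapsto\log u^s$ has derivative
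$$\frac{\sigma-\ell'(t^s)}{\sigma+(\log\rho_\kappa)'(t^s)},\qquad \sigma=\frac{f''(x^s)\,\psi'(t^s)}{f'(x^s)}.$$
This lies in $(0,1)$ if we replace $f$ by a smooth strongly convex function with the same slopes, and large second derivatives, at the two points.

**Proposition 5.3.** *Let $\psi\in\Psi$ and $\kappa>1$, and suppose that $(J_\kappa)$ fails. Then there are a problem satisfying (P1)–(P3), with a Lipschitz convex objective, and a vector $u^0>0$ with the following properties. The NR sequence is uniquely determined, $\{u^s\}$ converges to a point that is not a dual solution, and all $x^s$ and $\bar x^s$ stay a fixed positive distance from the feasible set.*

**Proof.** *Step 1: a periodic pattern.* Choose $b_0\in I$ and $\zeta$ with
$$\psi(b_0)<\zeta<\ell(\kappa b_0)/(\kappa\gamma).$$
Put $b_1=\dots=b_N=\psi^{-1}(-\zeta/N)$. As $N\to\infty$, $N\ell(\kappa b_1)\to-\kappa\gamma\zeta$. So for some $N$ all $b_j$ lie in $I$ and
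$$\sum_{j=0}^N\psi(b_j)=-\sigma<0,\qquad \sum_{j=0}^N\ell(\kappa b_j)>0.\tag{5.4}$$
Extend $(b_j)$ with period $N+1$.

*Step 2: the iterates.* We use coordinates $i=0,1,\dots,N+1$. Coordinate $0$ will vary slowly and single out the current point of the pattern. For $s\ge s_0$, with $s_0$ large, set
$$z_s=s^{-2},\qquad t_0^s=\psi^{-1}(z_s),\qquad t_i^s=b_{i+s}\quad(i\ge1).$$
Put $x_i^s=\psi(t_i^s)$, and define $u^s,v^s$ by (5.2), starting from the vector of ones.

By (5.4), $u_i^s$ and $v_i^s$ tend to $0$ geometrically for $i\ge1$. Since $\sum_st_0^s<\infty$, the numbers $u_0^s$ and $v_0^s$ have a common limit $\bar u_0>0$. Moreover,
$$\frac{v_0^{s+1}}{v_0^s}=\frac{\psi'(t_0^s)}{\rho_\kappa(t_0^{s+1})}\le\psi'(t_0^s),$$
so $v_0^s-v_0^{s+1}\ge cs^{-2}$ for some $c>0$.

Let $\xi\ge0$ be the convex function on $[0,z_{s_0}]$ with $\xi(0)=0$ whose derivative interpolates the values $\xi'(z_s)=v_0^s$ piecewise linearly. For $k\ne s$, the gap $\xi(z_k)-\xi(z_s)-v_0^s(z_k-z_s)$ is at least the gap at the neighbor $j=s\pm1$ lying toward $k$. The latter equals $\frac12|v_0^j-v_0^s|\,|z_j-z_s|\ge c's^{-5}$. The other coordinates of $v^s$ are geometrically small, and $\{x^k\}$ is bounded. Hence there is $s_1>s_0$ such that
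$$\xi(z_k)-\xi(z_s)-\langle v^s,x^k-x^s\rangle\ge\tfrac12c's^{-5}\qquad(k,s\ge s_1,\ k\ne s).\tag{5.5}$$

*Step 3: the objective.* Let $S$ be the closed convex hull of the points $(x^k,\xi(z_k))$, $k\ge s_1$. It is compact. With $\Lambda=1+\sup_s|v^s|$, define the Lipschitz convex function
$$f(x)=\min\{\eta+\Lambda|x-y|:(y,\eta)\in S\}.$$
By (5.5), $(x^s,\xi(z_s))$ is the unique minimizer of $\eta-\langle v^s,y\rangle$ on $S$. Also
$$\Lambda|x-y|-\langle v^s,x-y\rangle\ge|x-y|.$$
It follows that $x^s$ is the unique minimizer of $f-\langle v^s,\cdot\rangle$, and that $f(x^s)=\xi(z_s)$.

Take the constraints (5.1), with $M$ exceeding all the $x_i^s$. After renumbering, $(x^s,u^s)_{s\ge s_1}$ is the only NR sequence starting from $u^{s_1-1}$.

*Step 4: the limit.* Let $Y$ be the projection of $S$ onto the $x$-space. It contains all the iterates and their averages. By (5.4), it lies in the hyperplane $\sum_{i\ge1}x_i=-\sigma$, so it has positive distance from the orthant. Since $f\ge\operatorname{dist}(\cdot,Y)$, (P1) holds and $f^*>0$. On the other hand, $u^s\to\bar u=(\bar u_0,0,\dots,0)$, and
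$$h(\bar u)\le\lim_sL(x^s,\bar u)=\lim_s\big(\xi(z_s)-\bar u_0z_s\big)=0<f^*.\qquad\square$$

We can now state the main results.

**Theorem 5.4.** *For $\psi\in\Psi$, the following are equivalent:*

(i) *$\psi$ is admissible at some ratio $\kappa>1$;*

(ii) *$\psi$ is admissible at all sufficiently large ratios;*

(iii) *$\psi$ is a barrier and satisfies $(J_\kappa)$ for some $\kappa>1$.*

*These conditions imply that $\psi$ is unbounded above.*

**Proof.** Assume (iii). Then $(J_\kappa)$ holds for all large $\kappa$, so Lemma 3.4 and Theorem 4.4 give (ii). Clearly (ii) implies (i).

Assume (i). By Proposition 5.3, $(J_\kappa)$ holds. Since $\psi'(\kappa t)\to0$ as $t\to\infty$, this forces $\psi(t)\to\infty$. Consequently $R\le1$: if $R(t_0)>1$, then (A4) gives $\psi'(t)=O(t^{-R(t_0)})$, and $\psi$ would be bounded above. Proposition 5.1(b) now excludes $a=-\infty$. $\square$

**Theorem 5.5.** *Let $\psi\in\Psi$, and suppose that $T=-\psi'/\psi''$ is concave.*

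(i) *If $\psi$ is unbounded above, it is admissible at every ratio $\kappa>2$, with the estimates of Theorem 4.4. If $\psi$ is bounded above, it is admissible at no ratio.*

(ii) *If (P1)–(P3) hold, $f$ is strongly convex and $\kappa>2$, then for every $u^0>0$ the whole sequence $(x^s,u^s)$ converges to a primal-dual solution.*

*The number 2 cannot be lowered in either statement. Indeed, both convergence assertions fail at every $\kappa\in(1,2)$ for every $\psi\in\Psi$.*

**Proof.** Part (ii) follows from Lemma 3.3 and Theorem 4.5. The last assertion is Proposition 5.1(a). The bounded case of (i) follows from Theorem 5.4.

Let $\psi$ be unbounded above. Suppose that $T'<1$ at some point. By concavity, $T(t)\le\beta t$ for large $t$ and some $\beta\in(0,1)$. Then $\psi'(t)=O(t^{-1/\beta})$, and $\psi$ is bounded above, a contradiction. So $T'\ge1$ almost everywhere. Since $T>0$, it follows that $a>-\infty$.

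Next, $(\psi'T)'=\psi'\,(T'-1)\ge0$. Thus $\ell'/\psi'=1/(\psi'T)$ is nonincreasing, and it equals $\gamma$ at $0$. Integration gives $\ell\le\gamma\psi$. Therefore
$$\ell(\kappa t)\le\gamma\psi(\kappa t)\le\kappa\gamma\psi(t),$$
which is $(J_\kappa)$. Now apply Lemma 3.3 and Theorem 4.4. $\square$

## 6. Examples

For each function below, $R(t)=t/T(t)$ is nondecreasing, and the other requirements of $\Psi$ are immediate.

### 6.1. The logarithmic modified barrier method

For $\psi(t)=\log(1+t)$ we have $T(t)=1+t$. Assumption (P3) says that $\max(1+\mu_0g_i,0)$ is log-concave. Theorem 5.5 settles every ratio except $\kappa=2$.

For that ratio, minimize $x$ subject to $e^x-1\ge0$, with $\mu_0=1$. Here $G(x)=x$, so $v^s=1$, and (3.2) becomes
$$u^s-1=-\frac{u^{s-1}-1}{\kappa-1}.$$
At $\kappa=2$, every $u^0\in(0,2)\setminus\{1\}$ produces a cycle. The first minimization is unsolvable when $u^0\ge\kappa$, which explains the proviso in Definition 2.1.

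**Corollary 6.1.** *The logarithmic modified barrier function is admissible at ratio $\mu/\mu_0>1$ if and only if $\mu>2\mu_0$.*

As an application, let $g_i(x)=\operatorname{Prob}\{A_ix\ge\xi_i\}/\alpha_i-1$, where $\alpha_i\in(0,1)$ and the random vector $\xi_i$ has a log-concave density. By Prékopa's theorem [18], the probability is a log-concave function of $x$. So (P3) holds with $\mu_0=1$, and the $g_i$ are bounded. Under (P1) and (P2), the conclusions of Theorem 4.4 therefore hold for every $\mu>2$ and every $u^0>0$.

### 6.2. The exponential and hyperbolic methods

For $\psi(t)=1-e^{-t}$ we have $T=1$, and (P3) means that $e^{-\mu_0g_i}$ is convex. For $\psi(t)=t/(1+t)$ we have $T=(1+t)/2$. Both functions are bounded above, so neither is admissible at any ratio. For strongly convex objectives, both give convergence of the whole sequence when $\mu>2\mu_0$, and both can cycle when $\mu_0<\mu<2\mu_0$.

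### 6.3. Penalty-modified barrier functions

The three functions in [17, Section 6] continue a modified barrier to the left of $t=-\frac12$. The logarithmic-quadratic, logarithmic-exponential and hyperbolic-exponential functions have, respectively,
$$T(t)=\max(1+t,-t),\qquad T(t)=\max\big(1+t,\tfrac12\big),\qquad T(t)=\tfrac12\max\big(1+t,\tfrac12\big).$$
In each case $a=-\infty$ and $R\le2$, so Proposition 5.1(b) applies.

**Corollary 6.2.** *For each of these three functions and every ratio $\mu/\mu_0>1$, the NR algorithm cycles on some problem satisfying (P1)–(P3) with one variable, one constraint and a strongly convex quadratic objective.*

For the logarithmic-quadratic function, (5.3) holds with $\tau=\kappa$ and $t=-(1+\kappa^2)/(4\kappa)$. The multiplier then alternates between $1$ and $1+\kappa^2$.

The two exponential continuations were designed to preserve logarithmic convexity of $\psi'$, that is, monotonicity of $T$. The property used in Lemma 3.3 is concavity of $T$, and gluing destroys it.

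## 7. Concluding remarks

When only the rescaled problem is convex, the NR step goes beyond a proximal-like point. Two things can then go wrong: the extrapolation can sustain a cycle, or multipliers that are needed can decay to zero. Within $\Psi$ and at large ratios, a barrier rules out the first, and condition $(J_\kappa)$ then rules out the second.

Some questions remain. We have not found the least admissible ratio when $-\psi'/\psi''$ is not concave. The objective in Proposition 5.3 is nonsmooth, and we have not determined which regularity assumptions weaker than strong convexity would remove that obstruction. Finally, our analysis assumes exact minimization, and the effect of errors on the threshold is still to be studied.
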